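# A Universal Exact Penalty Parameter for Lifted Programs with a Non-Negative Concave Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave minimization over the zeros of a non-negative concave function on a polytope includes optimization over a Pareto set, bi-level linear programs, linear complementarity constraints and mixed zero-one programs. The constraint can be penalized exactly, but the threshold for the parameter may be exponentially large. We show that lifting removes this defect whenever the polytope is rational, the feasible set is non-empty, and feasibility of a rational point can be tested in polynomial time. The lifted program is computed in polynomial time and has a homeomorphic feasible set. Its penalty is a sum of polynomially many concave terms with values in $[0,1]$. It is exact for every concave objective once the parameter exceeds 18 times the oscillation of the objective. For a Lipschitz objective, with the Lipschitz constant times the diameter in place of the oscillation, the local solutions coincide as well. We also prove that testing a parameter in a given formulation is $\mathrm{P}^{\mathrm{NP}}$-complete, and that for zero-one quadratic programming a small parameter cannot be combined with a small formulation and a penalty of low rank.

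## 1. Introduction

Consider a polytope $K\subset\mathbb R^n$, a concave function $g\ge 0$ on $K$, and the program

$$\alpha=\inf\{f(x):x\in K,\ g(x)\le 0\}.\tag{P}$$

Its feasible set $Z$ is assumed to be non-empty. For $t\ge0$, the penalized program is

$$\alpha(t)=\inf\{f(x)+tg(x):x\in K\}.\tag{$\mathrm P_t$}$$

Le Thi Hoai An, Pham Dinh Tao and Le Dung Muu [15] proved that, for concave $f$, there is a least $t_0\ge 0$ with $\alpha(t_0)=\alpha$, and that the two programs have the same solutions when $t>t_0$. If some vertex of $K$ is infeasible, their estimate is

$$t_0\le\frac{f(x^0)-\alpha(0)}{S},\qquad S=\min\{g(v):v\text{ a vertex of }K,\ g(v)>0\},\tag{1}$$

for any $x^0\in Z$. This theorem and its extensions [16] are a standard route from combinatorial and hierarchical problems to d.c. programming.

To use the theorem one has to choose $t$, and the number $S$ is unknown and may be exponentially small. The difficulty is an old one in zero-one programming [12], and it persists for complementarity constraints [11, 18]. For related reformulations, valid constants of polynomial *encoding length* are known [7, 10, 21], but their values are exponential in general. Verifying or optimizing such constants is hard [1, 13]. Moreover, a parameter which is exact for global solutions can lose local solutions and create infeasible ones [23].

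We ask whether these difficulties belong to the problem or only to the way in which it is written. Our main result, Theorem 3, shows that they belong to the formulation. Suppose that $K$ is rational and that $g(x)=0$ can be tested in polynomial time, as in all four problem classes of [15]. We construct in polynomial time an equivalent program of the form (P) in which

$$S\ge 1/18,$$

whatever the dimension and the data. This is not a rescaling of $g$: the new penalty is a complementarity residual of quantities lying in $[0,1]$, plus a bounded linear term. The new feasible set projects homeomorphically onto $Z$. If $f$ is Lipschitz and $t>18\operatorname{Lip}(f)\operatorname{diam}K$, the penalized program has exactly the global and the local solutions of (P), and no others. To our knowledge, no general polynomial-size reformulation with even a polynomially bounded normalized parameter was known for these classes.

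The construction uses standard devices: linear inequalities that describe a computation (see [22]), linearized products [19], and homogenization [3]. The new points are an exact representation of arbitrary rational points which creates no nearly feasible vertex, and the use of the barycentric subdivision of $Z$ to retain its topology.

Section 2 describes the programs covered and fixes the terminology. Section 3 proves two negative results, which explain why both the polytope and the penalty are changed. Section 4 contains the construction.

## 2. Non-Convex Programs Covered and Their Penalty Formulations

The relative interior of a convex set $F$ is denoted by $\operatorname{ri}F$. The oscillation of $f$ is $\sup_Kf-\inf_Kf$. For a vector $z$ with coordinates in $[0,1]$, put

$$\mu(z)=\max_j\min(z_j,1-z_j),\qquad p(z)=\sum_jz_j(1-z_j).$$

### 2.1. Programs with a Polynomial-Time Feasibility Test

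The main result uses the following hypothesis.

**(H)** The set $K=\{x\in\mathbb R^n:Ax\le b\}$ is bounded, $A$ and $b$ are rational, and $A$ has rows $A_1,\dots,A_m$. The function $g$ is finite, concave and non-negative on $K$, and $Z\ne\emptyset$. The instance belongs to a class for which a deterministic algorithm decides whether $g(x)=0$, for rational $x\in K$, in time polynomial in the lengths of the instance and of $x$.

The following constraints are shown in [15] to have the form (P). With rational data, a bounded $K$ and a feasible point, they satisfy (H), because $g$ is evaluated directly or by one linear program.

- *The Pareto set* of the criteria $Bx$ on $K$: $g(x)=\max\{\sum_i(By-Bx)_i:By\ge Bx,\ y\in K\}$.
- *Bi-level linear programs*: $g$ is the optimality gap of the follower.
- *Linear complementarity*: $g(x)=\sum_{i\in I}\min(x_i,F_i(x))$, where $F$ is affine and $x,F(x)\ge0$ on $K$.
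- *Mixed zero-one programs*: $g(x)=\sum_{i\in I}x_i(1-x_i)$, where $0\le x_i\le1$ on $K$ for $i\in I$.

### 2.2. Faces of the Feasible Set

Let $\mathcal F$ be the family of non-empty faces of $K$ contained in $Z$, and let $\mathcal F_d$ consist of those of dimension $d$. Choose a point $c_F\in\operatorname{ri}F$ for each non-empty face $F$ of $K$. Part (ii) below is the usual barycentric subdivision.

**Lemma 1.**

(i) *$F\in\mathcal F$ if and only if $g(c_F)=0$, and $Z$ is the union of the faces in $\mathcal F$.*

(ii) *The points of $Z$ are exactly the convex combinations $\sum_{l=1}^j\lambda_lc_{F_l}$ with positive weights and with $F_1\subsetneq\dots\subsetneq F_j$ in $\mathcal F$. This representation is unique.*

*Proof.* (i) A non-negative concave function which vanishes at a point of $\operatorname{ri}F$ vanishes on $F$. Every point of $K$ lies in the relative interior of exactly one face.

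(ii) Such a combination $x$ lies in $\operatorname{ri}F_j$. Hence $x\in Z$, and $x$ determines $F_j$. The other terms, if any, form a multiple of a point of the relative boundary of $F_j$. Now let $x\in\operatorname{ri}F$ with $F\in\mathcal F$. If $x=c_F$, no other terms can occur. Otherwise $x$ lies on exactly one segment from $c_F$ to the relative boundary of $F$. Existence and uniqueness follow by induction on $\dim F$. ∎

### 2.3. Penalty Formulations

A *penalty formulation* of a set $Z$ consists of a polytope $\hat K$, an affine map $\pi$, and a concave function $\hat g\ge0$ on $\hat K$, such that $\pi$ maps

$$\hat Z=\{u\in\hat K:\hat g(u)=0\}$$

onto $Z$. Its *size* is the number of inequalities describing $\hat K$. The associated penalized program is

$$\inf\{f(\pi u)+t\hat g(u):u\in\hat K\}.\tag{$\hat{\mathrm P}_t$}$$

We say that $t$ *closes the gap* for $f$ if this infimum equals $\inf_Zf$.

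Since $\hat g$ can be multiplied by a constant, lower bounds on $t$ require a normalization. We say that $\hat g$ has *rank $k$* and *steepness $\Lambda$* if

$$\hat g(u)=\ell_0(u)-h(Mu),\qquad \Lambda=LD.$$

Here $\ell_0$ is affine, $M$ is a linear map into the Euclidean space $\mathbb R^k$, and $h$ is convex on $\mathbb R^k$. The positive numbers $D$ and $L$ bound, respectively, the diameter of $M\hat K$ and the norms of the subgradients of $h$ on $M\hat K$. The product $t\Lambda$ is unaffected by moving a constant factor from $t$ to $\hat g$.

### 2.4. Clause Polytopes

A *literal* is a function $z_j$ or $1-z_j$. A *clause polytope* is a set $Q\subset[0,1]^\nu$ defined by inequalities each stating that a sum of at most three literals is at least 1.

A Boolean circuit with gates of fan-in at most two gives a clause polytope in the usual way [2]. One takes a variable for each input and each gate, clauses expressing the gates, and a clause requiring acceptance. The binary points of $Q$ are then in bijection with the accepted inputs.

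**Lemma 2.** *Let $v\ne v^*$ be points of a polyhedron defined by linear equations and affine inequalities $\varphi_i\ge0$, and let $0<\theta<1$. Suppose that, for each $i$, either $\varphi_i(v^*)=0$, or*

$$\varphi_i(v^*)\ge1\quad\text{and}\quad\varphi_i(v)\ge\varphi_i(v^*)-\theta.$$

*Then $v$ is not a vertex. In particular, every non-binary vertex $z$ of a clause polytope has $\mu(z)\ge1/3$.*

*Proof.* The point $v'=v^*+(v-v^*)/\theta$ satisfies all the constraints, and $v=(1-\theta)v^*+\theta v'$.

Let $z\in Q$ with $0<\mu(z)<1/3$, and let $z^*$ be the nearest binary point. Each clause sum at $z^*$ is an integer not smaller than $1-3\mu(z)>0$, so $z^*\in Q$. All slacks at $z^*$ are integers, and they differ from those at $z$ by at most $3\mu(z)$. Apply the first assertion with $\theta=3\mu(z)$. ∎

## 3. Complexity and Size of the Exact Penalty Parameter

We first determine the complexity of the threshold in a given formulation. For a related penalty, NP-hardness is proved in [1].

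**Theorem 1.** *Consider feasible programs (P) with a rational polytope $K\subset[0,1]^n$, a rational linear objective, and $g=p$. Let $\mathcal L$ be the input length.*

(i) *Deciding whether a given rational $t\ge 0$ satisfies $t\ge t_0$ is $\mathrm P^{\mathrm{NP}}$-complete.*

(ii) *For each fixed $\varepsilon\in(0,1)$, it is $\mathrm P^{\mathrm{NP}}$-hard to distinguish $t_0\le9/2$ from $t_0\ge2^{\mathcal L^{1-\varepsilon}}$.*

*Proof.* Both $\alpha$ and $\alpha(t)$ are attained at vertices. They are therefore rationals of polynomial length, computable by binary search with an NP oracle. Since $t\ge t_0$ is equivalent to $\alpha(t)=\alpha$, the problem in (i) is in $\mathrm P^{\mathrm{NP}}$.

By Krentel's theorem [14], the following problem is $\mathrm P^{\mathrm{NP}}$-complete: given a Boolean formula in $z_1,\dots,z_q$, decide whether it has a lexicographically largest satisfying assignment with $z_q=1$. Declaring the zero assignment satisfying does not change the answer, so we assume that it is. Let $Q$ be the clause polytope of the formula, including the gate variables. Let $z^*$ be the binary point of $Q$ corresponding to the largest assignment. For an integer $T\ge3$, put $\delta=2^{-q-T}$ and

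$$K=\{(z,y):z\in Q,\ y\ge0,\ z_q-\delta\le y\le1-\delta\},\qquad f(z,y)=-\sum_{j=1}^q2^{-j}z_j.$$

The feasible points are the pairs $(z,0)$ with $z\in Q$ binary and $z_q=0$. At least one exists, and $\alpha\le0$.

Suppose that $z^*_q=0$. Then $f\ge\alpha$ at the binary vertices of $Q$. At the other vertices, Lemma 2 gives $p(z)\ge2/9$, so $f+\frac92p(z)\ge0\ge\alpha$. By concavity, $f+\frac92p(z)\ge\alpha$ on $Q$. As $p(z,y)\ge p(z)$, we get $t_0\le9/2$.

Suppose that $z^*_q=1$. At $(z^*,1-\delta)\in K$ we have $f\le\alpha-2^{-q}$ and $0<p\le\delta$. Hence $t_0\ge2^T$.

The input length is $O(T)$ plus a polynomial in the length of the formula. Taking for $T$ a sufficiently large polynomial proves (ii), and with it the hardness in (i). ∎

One could hope to lower $t_0$ by strengthening $K$ while keeping $g$, or at least while keeping the non-convexity in few variables. The next theorem limits this possibility for

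$$Z_n=\{zz^T:z\in\{0,1\}^n\}\subset\mathbb R^{n\times n}.$$

Linear optimization over $Z_n$ is zero-one quadratic programming. Call a linear objective *normalized* if its coefficients lie in $[-1,1]$.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$ and $1\le k\le n$.*

(i) *$Z_n$ has a penalty formulation of size $O(n^2)$, with a concave quadratic $\hat g$ of rank $k$ and steepness $4k$, such that*

$$\operatorname{dist}_\infty(\pi u,Z_n)\le4^{1+n/k}\,\hat g(u),\qquad u\in\hat K.$$

*Hence $t=n^24^{1+n/k}$ closes the gap for all normalized objectives.*

(ii) *If $t>0$ closes the gap for all normalized objectives in a penalty formulation of $Z_n$ of size $s$, rank $k$ and steepness $\Lambda$, then*

$$(s+2)\big(1+2\sqrt{t\Lambda}\big)^k\ge2^{cn}.$$

(iii) *If a penalty formulation of $Z_n$ of any size, rank $k$ and steepness $\Lambda$ satisfies $\operatorname{dist}_\infty(\pi u,Z_n)\le t\hat g(u)$ on $\hat K$, with $t>0$, then $t\Lambda\ge(2^{n/k}-1)^2/16$.*

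*Proof.* (i) Take $z\in[0,1]^n$ and a matrix $X$ with

$$\max(0,z_i+z_j-1)\le X_{ij}\le\min(z_i,z_j)\quad\text{for all }i,j,$$

and let $\pi$ return $X$. Rounding $z$ gives $\operatorname{dist}_\infty(X,Z_n)\le2\mu(z)\le4p(z)$.

Split the coordinates of $z$ into $k$ non-empty groups of at most $\lceil n/k\rceil$ elements. For a group, written $z_1,\dots,z_q$, introduce variables with $\xi_q=\eta_q=0$ and, for $1\le j\le q$,

$$\beta_j^++\beta_j^-=\frac{1+\xi_j}2,\qquad \xi_{j-1}=\beta_j^+-\beta_j^-,\qquad \eta_{j-1}=\frac{1+2\xi_j+\eta_j}4,$$

$$\beta_j^+\ge2^{j-q-1}z_j,\qquad\beta_j^-\ge2^{j-q-1}(1-z_j).$$

Downward induction gives $|\xi_j|\le1$, so the constraints define a polytope. The equations imply

$$\eta_{j-1}-\xi_{j-1}^2=\tfrac14(\eta_j-\xi_j^2)+4\beta_j^+\beta_j^-.$$

Therefore

$$\eta_0-\xi_0^2=\sum_{j=1}^q4^{2-j}\beta_j^+\beta_j^-\ge4^{1-q}\sum_{j=1}^qz_j(1-z_j).\tag{2}$$

Let $\hat g$ be the sum of the functions $\eta_0-\xi_0^2$ over the groups. It has rank $k$, with $L=D=2\sqrt k$, and $\hat g\ge4^{-n/k}p(z)$. This proves the error bound.

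For binary $z$, take $\beta_j^+=z_j(1+\xi_j)/2$ and $\beta_j^-=(1-z_j)(1+\xi_j)/2$. Downward induction gives $|\xi_j|\le1-2^{j-q}$, so the inequalities hold. By (2), $\hat g=0$. Thus $\pi(\hat Z)=Z_n$.

For (ii) and (iii), we first prove a covering statement: *for each $\delta>0$, the set $\hat Z$ is covered by at most $(1+2\sqrt{\Lambda/\delta})^k$ polytopes $\hat K_i$, each cut from $\hat K$ by one inequality, on which $\hat g\le\delta$.*

Fix $y_0\in M\hat K$ and choose $\gamma(y)\in\partial h(y)$ for $y\in M\hat K$. The points

$$e(y)=\frac{y-y_0}D+\frac{\gamma(y)}L$$

lie in the ball of radius 2. Put $\varrho=2\sqrt{\delta/\Lambda}$, and take a maximal family $(y_i)$ for which the $e(y_i)$ are more than $\varrho$ apart. Comparison of volumes bounds its cardinality by $(1+4/\varrho)^k$. For each $y\in M\hat K$, some $i$ satisfies $|e(y)-e(y_i)|\le\varrho$. Using $4\langle a,a'\rangle\le|a+a'|^2$, we obtain

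$$0\le h(y)-h(y_i)-\langle\gamma(y_i),y-y_i\rangle\le\langle\gamma(y)-\gamma(y_i),y-y_i\rangle\le\frac{\Lambda\varrho^2}4=\delta.$$

Replacing $h$ by these supporting affine functions gives affine functions $\ell_i\ge\hat g$ with $\min_i\ell_i\le\hat g+\delta$ on $\hat K$. The sets $\hat K_i=\{u\in\hat K:\ell_i(u)\le\delta\}$ have the required properties.

(ii) For $a\in\{0,1\}^n$, the objective $f_a(X)=\langle aa^T-2\operatorname{diag}(a),X\rangle$ is normalized, and

$$f_a(zz^T)=(a^Tz-1)^2-1\ge-1.$$

Braun, Fiorini, Pokutta and Steurer [6] proved that, for some $c>0$ and all large $n$, a polyhedron which contains $Z_n$ and satisfies $f_a\ge-2$ for all $a$ is not the affine image of a polyhedron with fewer than $2^{cn}$ inequalities.

Take $\delta=1/t$. Since $f_a\circ\pi+t\hat g\ge-1$ on $\hat K$, we have $f_a\ge-2$ on every $\pi(\hat K_i)$. The quoted theorem thus applies to the convex hull of these sets. By homogenization [3], this hull has an extended formulation with at most $s+2$ inequalities for each non-empty $\hat K_i$. The bound follows.

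(iii) Take $\delta=1/(4t)$. The midpoint of two different points of $Z_n$ is at distance at least $1/2$ from $Z_n$. Hence each $\pi(\hat K_i)$ contains at most one point of $Z_n$, and $2^n\le(1+4\sqrt{t\Lambda})^k$. ∎

*Remark 1.* (i) For formulations of polynomial size and $k\le n/\log n$, the best value of $t\Lambda$ for normalized objectives is $2^{\Theta(n/k)}$.

(ii) Regard the formulation of Theorem 2(i) with $k=1$ as an instance $(K,g)$ of (P). Any formulation with $\pi(\hat K)\subset K$ and $\hat g=g\circ\pi$ still has rank 1 and steepness 4. If $t$ closes the gap there for all normalized objectives, then $(s+2)(1+4\sqrt t)\ge2^{cn}$. So polynomially many cuts and auxiliary variables cannot give a polynomial parameter unless the penalty is changed.

(iii) The recursion in the proof is the reflection device of [5], used for the parabola in [4]. The hardness of rank one goes back to [20]. The covering is of Dudley's type [9]. The two lower bounds adapt arguments which bound the number of integer variables in [8] and [17].

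## 4. Exact Penalty with a Universal Parameter in Problem (P)

Throughout this section (H) holds. Since $K$ is non-empty and bounded, $A$ is injective.

The *code* $\chi(F)\in\{0,1\}^m$ of a non-empty face $F$ is defined by $\chi_i(F)=0$ if $A_ix=b_i$ on $F$, and $\chi_i(F)=1$ otherwise. Thus

$$F\subset F'\iff\chi(F)\le\chi(F').\tag{3}$$

**Lemma 3.** *The points $c_F$ can be chosen so that, for each $d\in\{0,\dots,n\}$, one can compute in polynomial time a clause polytope $Q_d$ and non-negative rational vectors $w^0,\dots,w^m$ with the following properties.*

(i) *The binary points of $Q_d$ are in bijection with $\mathcal F_d$. The point $z(F)$ corresponding to $F$ has $\chi(F)$ as its first $m$ coordinates.*

(ii) *$\sum_jw_j^0\le1$ and, for $F\in\mathcal F_d$,*

$$\frac12\le\langle w^0,z(F)\rangle\le1,\qquad b_i-A_ic_F=\frac{\langle w^i,z(F)\rangle}{\langle w^0,z(F)\rangle}\quad(1\le i\le m).$$

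*Proof.* Given $\chi\in\{0,1\}^m$, apply a fixed deterministic polynomial-time method to

$$\max\{\eta:\eta\le1,\ A_ix=b_i\text{ if }\chi_i=0,\ A_ix+\eta\le b_i\text{ if }\chi_i=1\}.$$

This program is feasible with positive value exactly when $\chi$ is the code of a non-empty face $F$. In that case the computed $x$ lies in $\operatorname{ri}F$, and we call it $c_F$. Compute $\dim F$ from the rank of the rows with $\chi_i=0$, and test whether $g(c_F)=0$. By Lemma 1, this decides whether $F\in\mathcal F_d$. Accept $\chi$ exactly in that case.

For accepted $\chi$, write $b_i-A_ic_F=P_i/P_0$ with integers $P_i\ge0$ and $P_0\ge1$. Let $N$ be a polynomial bound, independent of $\chi$, on the number of their binary digits. After multiplying them all by a power of two, we have

$$2^{N-1}\le P_0<2^N,\qquad P_i<2^{2N}.$$

Output the $N$ digits of $P_0$ and the $2N$ digits of each other $P_i$.

This computation takes polynomial time. Hence a circuit performing it can be constructed in polynomial time [2]. Let $Q_d$ be its clause polytope, with the inputs listed first. Form $w^i$ by assigning the weight $2^{l-N}$ to the variable carrying the digit of $2^l$ in $P_i$, adding weights if a variable carries several digits. Then $\langle w^i,z(F)\rangle=2^{-N}P_i$, and the assertions follow. ∎

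Define $B_d$ as the set of $(z,y,r,x)$ with $z\in Q_d$ and

$$0\le y_j\le3z_j,\qquad0\le r-y_j\le3(1-z_j)\quad\text{for all }j,\tag{4}$$

$$\langle w^0,y\rangle=1,\qquad A_ix+\langle w^i,y\rangle=b_i\quad(1\le i\le m).\tag{5}$$

The inequalities (4) linearize $y_j=rz_j$. We use the range $[0,3]$ for a number $r$ which will lie in $[1,2]$, so that no inequality is nearly active at a binary point without being active. The numerical data $A$, $b$, $w^i$ occur only in the equations (5).

**Lemma 4.**

(i) *$B_d$ is a possibly empty polytope, and $x\in K$ at each of its points.*

(ii) *Its points with binary $z$ are exactly*

$$v_F=(z(F),\,r_Fz(F),\,r_F,\,c_F),\qquad r_F=\frac1{\langle w^0,z(F)\rangle}\in[1,2],\quad F\in\mathcal F_d.$$

(iii) *Every vertex of $B_d$ with non-binary $z$ has $\mu(z)\ge1/9$.*

*Proof.* (i) By (4), the numbers $y_j$ and $r$ lie in $[0,3]$. Since $w^i\ge0$, (5) gives $Ax\le b$.

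(ii) If $z$ is binary, then $z=z(F)$ for some $F\in\mathcal F_d$, and (4) gives $y=rz$. Now (5) gives $r=r_F$ and $Ax=Ac_F$, so $x=c_F$. Conversely, $v_F$ satisfies (4) and (5).

(iii) Let $v=(z,y,r,x)\in B_d$ with $0<\mu=\mu(z)<1/9$. As in Lemma 2, the nearest binary point $z^*$ belongs to $Q_d$. Thus $z^*=z(F)$ for some $F\in\mathcal F_d$. From (4), $|y_j-rz_j^*|\le3\mu$ for all $j$. The first equation of (5) then gives $|1-r\langle w^0,z^*\rangle|\le3\mu$, and therefore

$$|r-r_F|\le6\mu.$$

We check the hypothesis of Lemma 2 with $v^*=v_F$ and $\theta=9\mu$. The inequalities of $Q_d$ have integer slacks at $v_F$, and these change by at most $3\mu$.

Suppose that $z_j^*=1$. The two inequalities on $r-y_j$ in (4) are active at $v_F$. The other two have slacks $r_F\ge1$ and $3-r_F\ge1$ there. At $v$, their slacks satisfy

$$y_j\ge r-3\mu\ge r_F-9\mu,\qquad3z_j-y_j\ge3-3\mu-r\ge3-r_F-9\mu.$$

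The case $z_j^*=0$ follows by exchanging $(z_j,y_j)$ with $(1-z_j,r-y_j)$. Hence $v$ is not a vertex. ∎

The main theorem is obtained by joining the polytopes $B_0,\dots,B_n$ and penalizing pairs of faces which are not nested.

**Theorem 3.** *Under (H), one can compute in polynomial time, without reference to $f$, a penalty formulation $(\hat K,\pi,\hat g)$ of $Z$ with $\pi(\hat K)\subset K$ and*

$$\hat g=\frac\sigma{18}+\sum_{i=1}^R\min(\varphi_i,\psi_i),\tag{6}$$

*where $\sigma,\varphi_i,\psi_i$ are affine functions with values in $[0,1]$ on $\hat K$. It has the following properties.*

(i) *$\pi$ maps $\hat Z$ homeomorphically onto $Z$. We call the point of $\hat Z$ over $x\in Z$ the lift of $x$.*

(ii) *At each vertex of $\hat K$, either $\hat g=0$ or $\hat g\ge1/18$. For every norm on $\mathbb R^n$,*

$$\operatorname{dist}(\pi u,Z)\le18\operatorname{diam}(K)\,\hat g(u),\qquad u\in\hat K.$$

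(iii) *Let $f$ be finite and concave on $K$, let $x^0\in Z$, and let $t>18(f(x^0)-\alpha(0))$. Then $(\hat{\mathrm P}_t)$ has value $\alpha$, and its global solutions are exactly the lifts of the global solutions of (P).*

(iv) *Let $f$, not necessarily concave, satisfy $|f(x)-f(x')|\le\omega\|x-x'\|$ on $K$, for a seminorm in which $K$ has diameter at most 1. Let $t>18\omega$. Then $(\hat{\mathrm P}_t)$ has value $\alpha$. Its global solutions are exactly the lifts of the global solutions of (P), and its local solutions are exactly the lifts of the local solutions of (P).*

*Proof.* A point $u$ consists of blocks $(\lambda_d,z^d,y^d,r^d,x^d)$, for $0\le d\le n$. On block $d$, impose $\lambda_d\ge0$ and the constraints of $B_d$ with all constant terms multiplied by $\lambda_d$. If $\lambda_d>0$, the block is $\lambda_d(1,v)$ with $v\in B_d$. If $\lambda_d=0$, the constraints give successively $z^d=0$, $y^d=0$, $r^d=0$ and $x^d=0$.

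Let $\hat K$ be defined by these constraints together with

$$\sigma(u):=1-\sum_d\lambda_d\ge0,$$

and let $J=\{u\in\hat K:\sigma(u)=0\}$. Let $W$ be the finite set of points having one block equal to $(1,v)$, with $v$ a vertex of the corresponding $B_d$, and all other blocks zero. Then

$$J=\operatorname{conv}W,\qquad\hat K=\operatorname{conv}(W\cup\{0\}).$$

Fix a rational point $\bar x\in K$, and put

$$\pi u=\sum_dx^d+\sigma(u)\bar x,\qquad\hat g=G+\frac\sigma{18},$$

$$G(u)=\sum_d\sum_j\min(z_j^d,\lambda_d-z_j^d)+\sum_{d<e}\sum_{i=1}^m\min(z_i^d,\lambda_e-z_i^e).\tag{7}$$

These objects are computed in polynomial time. The function $\hat g$ is concave, non-negative and of the form (6). By Lemma 4(i), $\pi(\hat K)\subset K$.

(i) Let $u\in J$. The first sum in (7) vanishes exactly when every block with $\lambda_d>0$ equals $\lambda_d(1,v_{F_d})$ for some $F_d\in\mathcal F_d$. In that case, a term of the second sum is zero if $\lambda_d\lambda_e=0$, and otherwise it equals

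$$\min\big(\lambda_d\chi_i(F_d),\ \lambda_e(1-\chi_i(F_e))\big).$$

By (3), the second sum vanishes exactly when the faces $F_d$ with $\lambda_d>0$ form a chain.

Thus the points of $\hat Z$ correspond bijectively to the chains in $\mathcal F$ with positive weights of sum 1, and $\pi u=\sum_d\lambda_dc_{F_d}$. By Lemma 1(ii), $\pi$ is a bijection from $\hat Z$ to $Z$. It is continuous and $\hat Z$ is compact, so it is a homeomorphism.

(ii) Call an affine function $\ell$ a *branch* if it is obtained from $\hat g$ by replacing each minimum by one of its arguments. Every branch majorizes $\hat g$, and at each point some branch equals $\hat g$.

Let $v\in W$. If the $z$-part of its non-zero block is binary, then $\ell(v)$ is a non-negative integer. Otherwise $\ell(v)\ge G(v)\ge1/9$, by Lemma 4(iii). Hence every branch satisfies

$$\ell(v)\in\{0\}\cup[1/9,\infty)\quad(v\in W),\qquad\ell(0)=1/18.\tag{8}$$

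This proves the assertion on vertices.

Let $(C,\kappa)$ be either $(J,9)$ or $(\hat K,18)$, and let $u\in C$ satisfy $0<\hat g(u)<1/\kappa$. Choose a branch with $\ell(u)=\hat g(u)$, and write $u$ as a convex combination of vertices of $C$. Let $\theta$ be the total weight of those at which $\ell>0$. By (8), $0<\theta\le\kappa\hat g(u)<1$. Grouping the two kinds of vertices gives

$$u=(1-\theta)u^*+\theta u',\qquad u^*\in\hat Z,\quad u'\in C,\quad0\le\theta\le\kappa\hat g(u),\tag{9}$$

with $\ell(u^*)=0$. Since $\hat g\le\ell$, we also have

$$\hat g((1-\tau)u+\tau u^*)\le(1-\tau)\hat g(u),\qquad0\le\tau\le1.\tag{10}$$

A decomposition (9) exists at the other points of $C$ too. If $\hat g(u)=0$, take $\theta=0$ and $u^*=u$. If $\hat g(u)\ge1/\kappa$, take $\theta=1$, $u'=u$ and any $u^*\in\hat Z$. In all cases $\pi u-\pi u^*=\theta(\pi u'-\pi u^*)$, and the choice $C=\hat K$ gives the error bound.

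For the rest of the proof, write $\Phi_t=f\circ\pi+t\hat g$.

(iii) We repeat the vertex argument behind (1). Put $t_1=18(f(x^0)-\alpha(0))$. At a vertex of $\hat K$ belonging to $\hat Z$, we have $\Phi_{t_1}\ge\alpha$. At any other vertex,

$$\Phi_{t_1}\ge\alpha(0)+t_1/18=f(x^0)\ge\alpha.$$

By concavity, $\Phi_{t_1}\ge\alpha$ on $\hat K$. For $t>t_1$, it follows that $\Phi_t>\alpha$ outside $\hat Z$. On $\hat Z$ we have $\Phi_t=f\circ\pi$, and (i) gives the conclusion.

(iv) For $u\in\hat K$, take $u^*$ from (9) with $C=\hat K$. Then $\|\pi u-\pi u^*\|\le18\hat g(u)$, so

$$\Phi_t(u)\ge f(\pi u^*)+(t-18\omega)\hat g(u).\tag{11}$$

This proves the assertions on the value and on global solutions.

Let $\bar u$ be the lift of a local solution of (P). As $u\to\bar u$, we have $\hat g(u)\to0$, and (9) shows that $u^*\to\bar u$. Hence $f(\pi u^*)\ge f(\pi\bar u)$ for $u$ near $\bar u$. By (11), $\bar u$ is a local solution of $(\hat{\mathrm P}_t)$. Conversely, a local solution of $(\hat{\mathrm P}_t)$ lying in $\hat Z$ minimizes $f\circ\pi$ locally on $\hat Z$. By (i), it is the lift of a local solution of (P).

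It remains to show that no $u\in\hat K\setminus\hat Z$ is a local solution. Write $u=\rho v$ with $v\in J$ and $0\le\rho\le1$. If $\rho=0$, choose $v\in\hat Z$. Since $G$ is positively homogeneous,

$$\hat g(\rho v)=\rho G(v)+\frac{1-\rho}{18},\qquad\pi(\rho v)=\rho\,\pi v+(1-\rho)\bar x.$$

There are three cases. In each, $\tau>0$ is arbitrarily small.

(a) *$G(v)=0$.* Then $\rho<1$. Replacing $\rho$ by $\rho+\tau$ lowers $\hat g$ by $\tau/18$ and changes $f\circ\pi$ by at most $\tau\omega$.

(b) *$G(v)\ge1/9$.* Then $\rho>0$. Replacing $\rho$ by $\rho-\tau$ lowers $\hat g$ by at least $\tau/18$ and changes $f\circ\pi$ by at most $\tau\omega$.

(c) *$0<G(v)<1/9$.* Then $\rho>0$. Apply (9) and (10) to $v$ with $C=J$, and replace $v$ by $(1-\tau)v+\tau v^*$. This lowers $\hat g$ by at least $\rho\tau G(v)$ and changes $f\circ\pi$ by at most $9\rho\tau G(v)\omega$.

Since $t>18\omega$, the function $\Phi_t$ decreases strictly in every case. ∎

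*Remark 2.* (i) If $f$ is affine, one may take for $\omega$ the oscillation of $f$ on $K$, using a multiple of the absolute value of its linear part as the seminorm. Two linear programs then give a valid parameter, and no feasible point is needed.

(ii) The penalty (6) has rank $2R$ and steepness at most $2R$. The normalized parameter $t\Lambda$ can thus be taken to be $\omega$ times a polynomial. By Theorem 2, this is impossible in general with polynomial size and bounded rank.

(iii) Impose $\sigma=0$, $\varphi_i\le\zeta_i$ and $\psi_i\le1-\zeta_i$, with binary $\zeta_i$. This is a mixed zero-one linear formulation of $Z$ in which every "big-M" constant on the $\zeta_i$ equals 1. If the linear constraints hold and each $\zeta_i$ is only within $\varepsilon$ of $\{0,1\}$, then $\pi u$ is within $18R\varepsilon\operatorname{diam}K$ of $Z$. This applies in particular to bounded bi-level linear programs.

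(iv) The formulation encodes a linear programming algorithm, so its size is a polynomial of high degree, and we make no claim of practical efficiency. Nor does the absence of infeasible local solutions make (P) easy. For $f=0$, a descent direction at the vertex $0$ yields a feasible point of (P), by the proposition below. A local method may therefore still stop at an infeasible critical point.

Our last statement concerns the d.c. algorithm, whose step consists in replacing $\hat g$ by a branch. One such step restores feasibility from anywhere in a fixed sublevel set of the penalty.

**Proposition 1.** *In the formulation of Theorem 3, let $f$ be affine with oscillation $\omega$ on $K$, and let $t>18\omega$. Let $u\in\hat K$ satisfy $\hat g(u)<1/18$, and let $\ell$ be a branch with $\ell(u)=\hat g(u)$. Then every solution $u^+$ of the linear program*

$$\min\{f(\pi v)+t\ell(v):v\in\hat K\}$$

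*belongs to $\hat Z$ and satisfies $f(\pi u^+)\le f(\pi u)+t\hat g(u)$.*

*Proof.* Since $\ell(u)<1/18$, (8) shows that $\ell$ vanishes at some vertex. The objective there is at most $\max_Kf$. At a vertex with $\ell>0$, the objective is at least $\min_Kf+t/18>\max_Kf$. Hence $\ell$ vanishes at all optimal vertices, and so on the optimal face. Thus $\hat g(u^+)=0$, and comparison with $v=u$ gives the inequality. ∎
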